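\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\title{One Scheduler for Every QoE Model:\\
A Square-Root Law for Stalls at the Wireless Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of quality of experience (QoE) for streamed video agree that stalls are harmful, but differ on what each stall costs. We ask whether a scheduler needs to know these costs. We use the model of Bura et al., in which $K$ of $N$ clients may receive high priority, and we enforce this constraint in every slot. We study long sessions that start together, with $K=o(N)$ and with low priority service at or slightly above the playback rate. We construct one policy that is within $o(\sqrt{NK})$ of optimal for every QoE cost in the model and every discount factor, where $\sqrt{NK}$ is the scale of the long-run benefit of prioritization. The policy uses the stall count to decide which clients to admit, and serves the lowest buffers among the admitted. When the low priority rate equals the playback rate, the number of clients that stall fewer than $m$ times is an explicit constant times $\sqrt{mNK}$. This is asymptotically the best possible for all $m$ at once. The stall count itself is indispensable: every policy that looks only at current buffers attains a vanishing fraction of this number.
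\end{abstract}

\section{Introduction}

A wireless access point that carries many video sessions can favor only a few of them at a time. Bura et al.~\cite{bura} model this choice as a constrained Markov decision process (CMDP). The state of a client is its buffer length together with the number of stalls it has suffered, and at most $K$ of the $N$ clients receive high priority service in each slot. They relax the constraint to hold on average and learn thresholds for a given QoE cost. Among the limitations that they list is the need to adapt the policy when the QoE metric changes.

This raises the question of how far the optimal policy really depends on the metric. There is an evident conflict. If only flawless sessions count, priority should go to clients that have never stalled. If one stall is forgiven, clients that have stalled once have an equal claim to the same slots. One would expect a tradeoff curve, with each QoE model selecting its own point.

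The goal of this work is to show that this tradeoff disappears, to leading order, when priority slots are scarce and the system is critically loaded. We have in mind a live event, at which a large audience starts with empty buffers and ordinary service just matches the playback rate. The conflict is resolved by timing. Early on, clients with no stalls run low often enough to use all the available protection. Later they do not, and the spare capacity can be offered to clients with one stall, then to those with two, and so on.

\subsection{Main Results}

We first give a policy, called Admit-then-Greedy, for the problem with the per-slot constraint. It maximizes the expected number of clients with fewer than $m$ stalls at time $t$, simultaneously for all $t$ and all $m$ up to the saturation level of the QoE model (Theorem~\ref{thm:main}). The additive error is $O(K(N/K)^{9/20})=o(\sqrt{NK})$. It follows that the same policy is optimal up to this error for every cost allowed in~\cite{bura} and every discount factor (Corollary~\ref{cor:cost}). If the clients have different QoE models, the policy needs only the order of their values.

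We next evaluate the optimum. Let $\beta$ be the playback rate, let low priority service have the same rate, and let high priority service be faster by $\Delta$. The largest expected number of clients that stall fewer than $m$ times in total is asymptotic to
\[
\sqrt{\frac{8\Delta\,mNK}{\pi\beta(1-\beta)}}
\]
(Corollary~\ref{cor:sqrt}). Under our policy, the number of clients that end with exactly $y$ stalls is therefore proportional to $\sqrt{y+1}-\sqrt y$.

Finally, we show that a policy which sees only the current buffers attains a vanishing fraction of this optimum (Theorem~\ref{thm:blind}). Thus the controller needs the stall counts, although it does not need their costs. We also show that no single policy is optimal for all $m$ and $t$ up to an error $o(K)$, so the condition $K=o(N)$ cannot be dropped (Proposition~\ref{prop:floor}).

\subsection{Related Work}

Scheduling of video streams is commonly treated through a relaxation in the manner of Whittle~\cite{whittle}. This leads to threshold or index policies computed for a specified cost~\cite{singh,xiong,bura}. The classical asymptotic theory of such policies keeps $K/N$ fixed~\cite{weber}. In our regime the relaxation can overestimate the optimum by a factor of order $\sqrt{N/K}$ (Section~\ref{sec:limits}). Hsieh and Hou~\cite{hsieh} also study streaming in heavy traffic, but for a fixed set of clients and with the duration of interruptions as the objective.

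The closest work concerns Aldous's ``Up the River'' problem~\cite{aldous}. There a unit of drift is shared among $N$ Brownian particles that start at $1$ and are absorbed at $0$. Tang and Tsai~\cite{tang} prove, through a hydrodynamic limit, that pushing the lowest particle is asymptotically optimal and saves about $4\sqrt{N/\pi}$ particles. Bayraktar et al.~\cite{bayraktar} find the order of the number of survivors in variants with a common drift or with contagion. For two particles, McKean and Shepp~\cite{mckean} observe that the best strategy depends on the criterion.

The case $m=1$ of our square-root law is the lattice counterpart of the value found in~\cite{aldous,tang}, and our upper bound adapts the test function of~\cite{tang}. In those works each particle has one life, and all survivors have equal worth. Our contribution is that a whole family of such bounds, which compete for the same slots, is attained by one policy. The construction uses admission control and a renewal identity in place of a hydrodynamic limit. It also uses an exchange argument of the kind introduced for longest-queue scheduling in~\cite{tassiulas}, and the wrap-around rule of~\cite{mcnaughton}.

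\section{Problem Formulation}

We recall the model of~\cite{bura}. Time is discrete, and the clients are indexed by $i=1,\dots,N$. We take the buffers to be unbounded and the sessions to be unending. The effect of these two choices is bounded in a remark in Section~\ref{sec:consequences}.

\medskip
\textbf{State:} Client $i$ has $X_i(t)$ packets in its buffer and has stalled $Y_i(t)$ times. Every client starts at $(0,0)$.

\medskip
\textbf{Actions:} In each slot at most $K$ clients are \emph{served}, which means that they receive high priority. A packet arrives with probability $\mu_1$ at a served client and with probability $\mu_2<\mu_1$ at any other. We write $\Delta=\mu_1-\mu_2$.

\medskip
\textbf{State Transition Structure:} Let $U_i(t)$ be uniform on $[0,1]$ and let the playback attempt $B_i(t)$ be Bernoulli with mean $\beta$, all independent. The arrival $A_i(t)$ is $\one\{U_i(t)\le\mu_1\}$ if $i$ is served and $\one\{U_i(t)\le\mu_2\}$ otherwise. Then
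\[
X_i(t+1)=\bigl(X_i(t)+A_i(t)-B_i(t)\bigr)^+ ,
\]
and $Y_i$ increases by one whenever $X_i$ moves from $1$ to $0$. A slot is \emph{playing} for client $i$ if $X_i(t)\ge1$, and \emph{paused} otherwise. We write $(X_i^0,Y_i^0)$ for the path driven by the same variables when nobody is served.

\medskip
\textbf{Policy:} A policy may use all past values of $U$ and $B$, as well as independent randomness.

\begin{assumption}[Critical loading]\label{as:regime}
The parameters $0<\beta<\mu_1\le1$, $b\ge0$ and $M\in\mathbb N$ are fixed. The ratio $n=N/K$ is sufficiently large, and $0\le\mu_2-\beta\le b/\sqrt n$.
\end{assumption}

This assumption is in force throughout. The constants $C,\delta>0$, those implicit in $O(\cdot)$, and the lower bound on $n$ depend only on $\beta,\mu_1,b,M$. In particular, $K$ may be $1$ or may grow with $N$.

This is the regime in which priority has the most leverage. For fixed $\mu_2<\beta$, bandwidth limits the number of clients that can play indefinitely to $O(K)$. For $\mu_2-\beta\gg n^{-1/2}$, far more than $\sqrt{NK}$ clients never stall even without help.

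\medskip
\textbf{Cost Structure:} In each slot, client $i$ pays $c_i(s_i(t),s_i(t+1))\in[0,1]$, where $s_i=(X_i,\min\{Y_i,M\})$. We need only the following part of Assumption~1 of~\cite{bura}.

\begin{assumption}\label{as:cost}
For $x\ge2$, the cost of a transition out of $(x,y)$ depends only on $y$ and on the change in the buffer, and is nondecreasing in $y$.
\end{assumption}

The costs of the onset and of the duration of a stall are thus arbitrary.

\medskip
\textbf{Constrained Markov Decision Process:} For $\gamma\in(0,1)$, the problem is to minimize
\[
J_\gamma^\pi=(1-\gamma)\,\E^\pi\sum_{t\ge0}\gamma^t\sum_{i=1}^N c_i(s_i(t),s_i(t+1))
\]
over policies $\pi$ that serve at most $K$ clients in every slot.

\medskip
\textbf{Notation:} The increment $\xi_i(t)=\one\{U_i(t)\le\mu_2\}-B_i(t)$ equals $1$ with probability $u=\mu_2(1-\beta)$ and $-1$ with probability $d=(1-\mu_2)\beta$. Note that $u-d=\mu_2-\beta\ge0$. By \emph{the walk} we mean a random walk with these increments. Let $H_s(z)$ be the probability that the walk started at $z\ge1$ stays positive for $s$ steps, and let $H_s(0)=0$. We put
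\[
k(s)=H_s(1),\qquad f(s)=k(s-1)-k(s).
\]

\section{Structure of a Universally Optimal Policy}

\subsection{Admission Structure}

A \emph{ranking} is a bijection $\rk$ from $\{1,\dots,N\}\times\{0,\dots,M-1\}$ to $\{1,\dots,MN\}$ such that $\rk(i,y)$ is increasing in $y$. Define
\[
S_r(t)=\#\{i:\ Y_i(t)<M,\ \rk(i,Y_i(t))\le r\}.
\]
This count is nonincreasing in $t$, and $S_r(\infty)$ denotes its limit. For identical clients we use the \emph{standard ranking} $\rk(i,y)=yN+i$. Then $S_{mN}(t)$ is the number of clients with fewer than $m$ stalls.

The policy is Algorithm~\ref{alg}. Its parameters are
\[
\eps=n^{-1/20},\quad \ell=\lceil n^{1/3}\rceil,\quad t_0=\lceil n^{9/10}\rceil,\quad t_1=\lfloor n^{11/10}\rfloor,\quad
\theta(t)=(1-\eps)\,\Delta K\,\frac{k(t)}{f(t)} .
\]

\begin{algorithm}[ht]
\caption{Admit-then-Greedy (AG)}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Client $i$ \emph{applies} if $t$ is the first time $t\ge t_0$ with $X_i(t)\le\ell$.
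\STATE Admit each applicant $i$ for which $2t_0\le t\le t_1$, $Y_i(t)<M$ and $\rk(i,Y_i(t))\le\theta(t)$. Give it the \emph{credit} $Q_i(t)=\ell$. Admissions and refusals are permanent.
\STATE Serve the $K$ admitted clients with the least credit, or all admitted clients if there are fewer than $K$. Break ties by index.
\STATE Set $Q_i(t+1)=Q_i(t)+A_i(t)-B_i(t)$ for each admitted client.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The credit of an admitted client equals its buffer length until it next stalls. When $\mu_2=\beta$ we have $k(t)/f(t)\sim2t$, so the number of past stalls that AG tolerates grows linearly in time. The performance of AG is described by
\[
\Gamma_r(t)=\inf_{0\le s\le t}\Bigl[r\,k(s)+\Delta K\sum_{j=1}^s k(j)\Bigr].
\]

\begin{thm}\label{thm:main}
For every ranking, every $r\le MN$, every $t\in\{0,1,\dots,\infty\}$ and every policy $\pi$,
\begin{equation}\label{eq:main}
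\E^\pi S_r(t)\le \E^{\AG}S_r(t)+CKn^{9/20}.
\end{equation}
Moreover, $\E^{\AG}S_r(t)=\Gamma_r(t)+O(Kn^{9/20})$ for all $t\ge2t_0$.
\end{thm}

The error has the form $Kn^{9/20}=\eps\sqrt{NK}$. The proof rests on five lemmas. The first collects facts about the walk.

\begin{lem}\label{lem:walk}
The following hold for $0\le m\le M$.
\begin{enumerate}
\item[(a)] For $s,z\ge0$, we have $0\le H_s(z+1)-H_s(z)\le k(s)$.
\item[(b)] For $s\ge1$,
\[
k(s)\le\frac{C}{\sqrt{\min(s,n)}},\qquad H_{s-1}(m)-H_s(m)\le \frac{C}{s^{3/2}},\qquad
0\le mk(s)-H_s(m)\le\frac{C}{\min(s,n)} .
\]
Also $f(s)\ge\delta s^{-3/2}$ for $1\le s\le2n$.
\item[(c)] We have $f>0$, and the ratio $k(s)/f(s)$ is nondecreasing in $s$.
\item[(d)] Let $\rho(j)$ be the probability that the walk reaches a strict new minimum at step $j$, with $\rho(0)=1$. Then $\sum_{s=0}^t k(s)\rho(t-s)=1$ for all $t\ge0$.
\end{enumerate}
\end{lem}

The second lemma bounds what any policy can achieve.

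\begin{lem}\label{lem:converse}
There is a positive integer $w=O(\log n)$ such that, for every policy, all $m_1,\dots,m_N\in\{0,\dots,M\}$, all $s\ge0$ and all $t\ge s+w$,
\[
\sum_i\PP(Y_i(t)<m_i)\le\sum_iH_s(m_i)+\Delta K\sum_{j=1}^sk(j)+CKw .
\]
For $m\le M$ and $t\ge w$, an unserved client satisfies $H_t(m)\le\PP(Y_i^0(t)<m)\le H_{t-w}(m)+1/n$.
\end{lem}

The third lemma shows that every stall count supplies applicants at the same rate.

\begin{lem}\label{lem:flux}
Let $T_i=\inf\{t\ge t_0:X_i^0(t)\le\ell\}$. For $s\ge2t_0$, $y<M$ and $m\le M$,
\begin{align}
\PP(T_i=s,\ Y_i^0(s)=y)&=(1+O(\eps^2))\,f(s),\label{eq:flux}\\
\PP(T_i>s,\ Y_i^0(s)<m)&\ge mk(s)-C\ell/t_0.\label{eq:waiting}
\end{align}
\end{lem}

Let $\tau_i$ be the time at which AG admits client $i$, with $\tau_i=\infty$ if it never does. A client is not served before its admission. Hence $\tau_i$ is a stopping time of its own unserved path, and the $\tau_i$ are independent. An \emph{admission policy} is a policy that makes these same admissions, keeps the credits by the same rule, and serves only admitted clients. Its \emph{deficit} is
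\[
\E\sum_i\sum_{t\ge\tau_i}(1-Q_i(t))^+ .
\]
The deficit is an upper bound on the expected number of clients that ever stall after admission.

\begin{lem}\label{lem:protect}
Suppose that
\begin{equation}\label{eq:load}
\sum_i\PP(\tau_i=s)\le(1-\eps/2)\,\Delta K\,k(s)\ \text{ for all }s,\qquad \sum_i\PP(\tau_i<\infty)\le CK\sqrt n .
\end{equation}
Then some admission policy has deficit at most $K$.
\end{lem}

The reason is Lemma~\ref{lem:walk}(d). To stay near level $\ell$, a client admitted at time $s$ needs extra packets at mean rate $\rho(t-s)$ at time $t$. Admitting clients at rate $\Delta Kk(s)$ thus creates a total demand of at most $\Delta K$, which is what $K$ priority slots deliver.

\begin{lem}\label{lem:greedy}
AG has the least deficit among admission policies.
\end{lem}

The lemmas are proved in Appendices~\ref{app:walk}--\ref{app:protect}. We now deduce the theorem from them.

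\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat finite $t$. Let $m_i$ be the number of $y<M$ with $\rk(i,y)\le r$. Then $\sum_im_i=r$ and $S_r(t)=\sum_i\one\{Y_i(t)<m_i\}$.

\emph{Early times.} AG serves nobody before time $2t_0$. If $t\le n^{2/5}$, then $\pi$ has served at most $Kt$ clients, and \eqref{eq:main} follows. If $n^{2/5}<t\le2t_0$, we apply Lemma~\ref{lem:converse} with $s=t-w$. Together with Lemma~\ref{lem:walk}(b), it gives
\[
\E^\pi S_r(t)-\E^{\AG}S_r(t)\le CNw\,t^{-3/2}+CK\sqrt{t_0}+CKw\le CKn^{9/20}.
\]

\emph{Upper bound for $t\ge2t_0$.} The increment at $s$ of the expression minimized in $\Gamma_r$ is $\Delta Kk(s)-rf(s)$. By Lemma~\ref{lem:walk}(c), it changes sign at most once, from negative to positive. Hence the minimum is obtained by summing the negative increments, that is,
\begin{equation}\label{eq:gamma}
\Gamma_r(t)=r\,k(t)+\sum_{s=1}^t\min\{rf(s),\,\Delta Kk(s)\}.
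\end{equation}
In particular $\Gamma_r(t-w)-\Gamma_r(t)\le r(k(t-w)-k(t))\le CNw\,t_0^{-3/2}$. Since $H_s(m_i)\le m_ik(s)$, Lemma~\ref{lem:converse} gives
\[
\E^\pi S_r(t)\le\Gamma_r(t-w)+CKw\le\Gamma_r(t)+CKw .
\]

\emph{Lower bound for $t\ge2t_0$.} Taking $s=\lceil n\rceil$ in the definition shows that $\Gamma_{MN}(\infty)\le CK\sqrt n$. So the sum in \eqref{eq:gamma} is at most $CK\sqrt n$ for all $r$ and $t$. By \eqref{eq:flux}, the expected number of clients admitted at time $s\in[2t_0,t_1]$ with rank at most $r$ is
\begin{equation}\label{eq:admitted}
(1+O(\eps^2))\,f(s)\min\{r,\lfloor\theta(s)\rfloor\}.
\end{equation}
With $r=MN$, this proves both parts of \eqref{eq:load}. By Lemmas~\ref{lem:protect} and~\ref{lem:greedy}, at most $K$ clients in expectation stall after being admitted by AG.

The quantity \eqref{eq:admitted} is at least $(1-C\eps)\min\{rf(s),\Delta Kk(s)\}-Cf(s)$, and $\sum_sf(s)\le1$. The terms of the sum in \eqref{eq:gamma} with $s<2t_0$ total at most $CK\sqrt{t_0}$. Those with $s>t_1$ total at most $CN/\sqrt{t_1}$. Both bounds are $O(Kn^{9/20})$. Therefore the admitted clients contribute at least
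\[
\sum_{s=1}^t\min\{rf(s),\Delta Kk(s)\}-CKn^{9/20}
\]
to $\E^{\AG}S_r(t)$. By \eqref{eq:waiting}, the clients that have not applied by time $t$ contribute at least $rk(t)-CN\ell/t_0$, and $N\ell/t_0=O(Kn^{13/30})$. Adding the two contributions and using \eqref{eq:gamma}, we obtain $\E^{\AG}S_r(t)\ge\Gamma_r(t)-CKn^{9/20}$.
\end{proof}

\textbf{Remark:} Let $r\ge N$ and $t\ge n$. Without prioritization, $\E S_r(t)=rk(t)+O(K)$ by Lemmas~\ref{lem:walk}(b) and~\ref{lem:converse}. The sum in \eqref{eq:gamma} is thus the benefit of prioritization. By the lower bound on $f$, its terms with $s\le n$ are at least $\delta K/\sqrt s$. The benefit is therefore of order $\sqrt{NK}$, and the error in Theorem~\ref{thm:main} is a vanishing fraction of it.

\subsection{Optimality for Every QoE Model}\label{sec:consequences}

Let $\bar c_i(x,y)$ be the expected cost of one unserved slot in state $(x,y)$. By Assumption~\ref{as:cost}, for $x\ge2$ it equals a nondecreasing function $\bar c_i(y)$. We call $q_i(y)=\bar c_i(M)-\bar c_i(y)$ the \emph{value} of the pair $(i,y)$. A ranking is \emph{consistent} with the costs if it lists these values in nonincreasing order $q_{(1)}\ge\dots\ge q_{(MN)}$. Such a ranking always exists. When all clients have the same cost, the standard ranking is consistent, whatever that cost is.

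\begin{cor}\label{cor:cost}
Let the costs satisfy Assumption~\ref{as:cost}, and let AG use a consistent ranking. Then, for every $\gamma\in(0,1)$,
\[
J_\gamma^{\AG}\le\inf_\pi J_\gamma^\pi+CKn^{9/20}.
\]
For identical clients, this holds for a single policy that depends on neither the cost nor $\gamma$.
\end{cor}

\begin{cor}[Square-root law]\label{cor:sqrt}
Let $\mu_2=\beta$. For every ranking and every $r\le MN$, both $\sup_\pi\E^\pi S_r(\infty)$ and $\E^{\AG}S_r(\infty)$ equal
\[
\sqrt{\frac{8\Delta Kr}{\pi\beta(1-\beta)}}+O(Kn^{9/20}).
\]
Consequently, the largest expected final value $\E\sum_iq_i(\min\{Y_i(\infty),M\})$ is
\[
\sqrt{\frac{8\Delta K}{\pi\beta(1-\beta)}}\ \sum_{r=1}^{MN}q_{(r)}\bigl(\sqrt r-\sqrt{r-1}\bigr)+O(Kn^{9/20}).
\]
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cor}.

\medskip
\textbf{Remark:} In~\cite{bura} the buffers have a finite size $L$, and each session is reset with probability $\alpha$ per slot. A controller for either model can imitate a controller for the other by simulating the clients on which the two models differ. The cap has no effect before slot $L$, and at most $N\alpha(t+1)$ clients in expectation are reset by the end of slot $t$. Corollary~\ref{cor:cost} therefore carries over to that model with the additional error $2N(\alpha/(1-\gamma)+\gamma^L)$.

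\section{Limits of Universality}\label{sec:limits}

\subsection{The Stall Count is Needed}

AG consults the stall count of each client only once. We now show that it cannot be ignored. Call a policy \emph{buffer-only} if its action at time $t$ is a function of $t$, of $(X_1(t),\dots,X_N(t))$ and of independent randomness. The Greedy Buffer baseline of~\cite{bura} is an example.

\begin{thm}\label{thm:blind}
Let $\mu_2=\beta$. As $n\to\infty$, uniformly over buffer-only policies,
\[
\E\,\#\{i:Y_i(\infty)<M\}=o(\sqrt{NK}).
\]
\end{thm}

The idea is that such a policy must protect clients with many stalls about as often as clients with few, while the square-root law limits the total. We use the following lemma, which is proved in Appendix~\ref{app:flux}.

\begin{lem}\label{lem:labels}
Let $\mu_2=\beta$, fix $M'$, and put $\nu_t(x,y)=\PP(X_i^0(t)=x,\,Y_i^0(t)=y)$. For all large $t$, we have $\nu_t(x,y)\ge\frac12\nu_t(x,y')$ whenever $1\le x\le t^{3/5}$ and $y'\le y<M'$. Moreover,
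\[
\PP\bigl(Y_i^0(t)<M,\ X_i^0(t)\notin[1,t^{3/5}]\bigr)=O(t^{-3/2}).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Fix an integer $I\ge8$, and put $\lambda=8/I$ and $t=\lceil n^{2/5}\rceil$. At most $Kt$ clients are served before time $t$. Also $X(t)=X^0(t)+D$, where $D$ lies in the set $\mathcal D$ of nonnegative integer vectors with sum at most $Kt$. We have
\[
\log|\mathcal D|=\log\binom{N+Kt}{Kt}\le Kt\log(e(n+1)).
\]

For each fixed $D\in\mathcal D$, run the policy from time $t$ with the buffers $X^0(t)+D$. Let $\mathcal A_D$ be the set of clients that have $1\le X_i^0(t)\le t^{3/5}$ and stall fewer than $M$ times in this run. Let $a_D$ count the members of $\mathcal A_D$ with $Y_i^0(t)<M$. Let $a'_D$ count those with $M\le Y_i^0(t)<(I+1)M$.

Condition on $X^0(t)$, on the variables $U,B$ from slot $t$ onwards, and on the randomness of the policy. Since the policy is buffer-only, this determines $\mathcal A_D$. The counts $Y_i^0(t)$ remain independent, with laws proportional to $\nu_t(X_i^0(t),\cdot)$. Let $p$ and $p'$ be the conditional probabilities that a given member of $\mathcal A_D$ is counted in $a_D$ and in $a'_D$. Lemma~\ref{lem:labels} gives $p'\ge Ip/2$. Hence
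\[
(1-e^{-\lambda})\,p'\ge\lambda p'/2\ge2p\ge(e-1)\,p ,
\]
and so $\E\exp(a_D-\lambda a'_D)\le1$. By Jensen's inequality,
\[
\E\max_{D\in\mathcal D}(a_D-\lambda a'_D)\le\log|\mathcal D| .
\]

Now let $D$ be the realized vector. A client with $Y_i(\infty)<M$ was served before time $t$, or is counted in $a_D$, or falls under the exceptional event of Lemma~\ref{lem:labels}. The expected number of the last kind is $O(Nt^{-3/2})=O(Kt)$. A client counted in $a'_D$ was served before time $t$ or has $Y_i(\infty)<(I+2)M$. Therefore
\[
\E\,\#\{i:Y_i(\infty)<M\}\le\frac8I\,\E\,\#\{i:Y_i(\infty)<(I+2)M\}+O(Kn^{2/5}\log n).
\]
We apply Corollary~\ref{cor:sqrt} with $(I+2)M$ in place of $M$. As $n\to\infty$, the right side is at most $(C/\sqrt I+o(1))\sqrt{NK}$, with $C$ independent of $I$. Since $I$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Scarcity is Needed}

The conflict between QoE models persists at a lower order.

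\begin{prop}\label{prop:floor}
Let $M\ge2$ and use the standard ranking. Every policy falls short of the maximum of $\E S_N(4)$, or of the maximum of $\E S_{2N}(4)$, by at least $\Delta\beta K/4$.
\end{prop}

\begin{proof}
At time $3$, an unserved client is in each of the states $(1,0)$ and $(1,1)$ with probability at least $\delta$. At most $3K$ clients have been served by then. Since $n$ is large, Chebyshev's inequality shows that both states hold at least $K$ clients with probability at least $1/2$.

Serving a client in slot $3$ raises $\E S_N(4)$ by $\Delta\beta$ if the client is at $(1,0)$, and has no effect on it otherwise. The same holds for $\E S_{2N}(4)$ and the state $(1,1)$. On the event above, we may change the action in slot $3$ to serve $K$ clients at $(1,0)$, or to serve $K$ clients at $(1,1)$. The two respective gains add up to at least $\Delta\beta K$ on this event. So one of them is at least $\Delta\beta K/4$ in expectation.
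\end{proof}

In particular, if $K/N$ is a small fixed constant, no single policy is optimal for all criteria up to $o(N)$.

\medskip
\textbf{Remark:} The per-slot constraint also matters. Let $\mu_2=\beta$, fix $N$ and $K$, and let $\gamma\to1$. The relaxed CMDP of~\cite{bura} bounds only the discounted number of priority slots, by $K/(1-\gamma)$. It allows serving every client for the first $\lfloor(1-\gamma)^{-3/4}\rfloor$ slots. Since $\mu_1>\beta$, each client then has probability at least $\delta$ of building, without a stall, a buffer much larger than $(1-\gamma)^{-1/2}$. The discounted average number of stall-free clients is thus of order $N$ in the relaxation. Under the per-slot constraint it is $O(\sqrt{NK})$ in the same limit.

\section{Conclusion}

We asked whether a scheduler for media streaming has to know the cost of each stall. In a critically loaded system with scarce priority slots, it does not. Admitting clients by their stall count, with a tolerance that grows over time, and then serving the lowest buffers is asymptotically optimal for all QoE costs and discount factors together. The optimum obeys a square-root law, and that law in turn shows that the stall count must be observed.

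\medskip
\textbf{Limitations:} The results are asymptotic in $N/K$. The parameters of AG were chosen for the proof and are not tuned for a deployment, and the rates $\beta,\mu_1,\mu_2$ are taken as known. The best error in Theorem~\ref{thm:main} lies between the orders $K$ and $Kn^{9/20}$, and we have not determined it. Session turnover is treated only as a perturbation. For $\mu_2<\beta$ the concavity behind Lemma~\ref{lem:walk}(a) fails, and we do not know whether a universal policy exists just below the critical rate.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

The tools in this subsection are classical. Put $\kappa=1-(\sqrt u-\sqrt d)^2$ and $v=\sqrt{ud}/\kappa$. Then $\kappa=1-O(1/n)$ and $u/d=1+O(n^{-1/2})$. Since
\[
1-u-d=\mu_2\beta+(1-\mu_2)(1-\beta)\ge2\sqrt{ud},
\]
we have $\delta\le v\le1/4$. The \emph{symmetric walk} takes each of the steps $\pm1$ with probability $v$, and otherwise stays put. For a path with $a$ steps and displacement $z$, the probability under the walk equals the probability under the symmetric walk multiplied by
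\begin{equation}\label{eq:tilt}
\kappa^a(u/d)^{z/2}.
\end{equation}

Let $p_a$ be the law of the displacement of the symmetric walk after $a$ steps. For $x\ge1$, put $g_a(x)=p_a(x-1)-p_a(x+1)$. By reflection, $g_a(x)$ is the probability that the symmetric walk goes from $1$ to $x$ in $a$ steps without hitting $0$, and likewise from $x$ to $1$. With $\chi(\phi)=1-2v(1-\cos\phi)\in[0,1]$, Fourier inversion gives
\[
g_a(x)=\frac2\pi\int_0^\pi\chi(\phi)^a\sin(x\phi)\sin\phi\,d\phi .
\]
We have $|\sin x\phi|\le x\sin\phi$ and $|\sin(x+1)\phi-\sin x\phi|\le\phi$, and $1-\chi(\phi)$ is of order $\phi^2$ on $[0,\pi]$. It follows that
\begin{equation}\label{eq:g}
\begin{gathered}
\delta(a+1)^{-3/2}\le g_a(1)\le C(a+1)^{-3/2},\qquad g_a(x)\le x\,g_a(1),\\
|g_a(x+1)-g_a(x)|\le C(a+1)^{-3/2},\qquad 0\le g_a(1)-g_{a+1}(1)\le C(a+1)^{-5/2}.
\end{gathered}
\end{equation}
By \eqref{eq:tilt}, the walk started at $z\ge1$ first hits $0$ at step $s$ with probability
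\begin{equation}\label{eq:hit}
H_{s-1}(z)-H_s(z)=\kappa^s(d/u)^{z/2}\,v\,g_{s-1}(z).
\end{equation}

(a) Put $D_s(z)=H_s(z+1)-H_s(z)\ge0$. Since $D_s(0)=k(s)$, it suffices to show that $D_s$ is nonincreasing. This is clear for $s=0$. A first-step decomposition gives
\begin{align*}
D_{s+1}(z)&=uD_s(z+1)+(1-u-d)D_s(z)+dD_s(z-1),\qquad z\ge1,\\
D_{s+1}(0)&=uD_s(1)+(1-u-d)D_s(0)+uD_s(0).
\end{align*}
Since $u\ge d$, comparing these expressions term by term completes the induction.

(b) The bound on $H_{s-1}(m)-H_s(m)$ and the lower bound on $f$ follow from \eqref{eq:g} and \eqref{eq:hit}. Next, $k(s)=1-d/u+\sum_{j>s}f(j)\le C(n^{-1/2}+s^{-1/2})$. Finally, for $1\le z\le M$ we have $H_{s+1}(z)-H_s(z)=uD_s(z)-dD_s(z-1)$. Hence
\[
0\le D_s(z-1)-D_s(z)\le(1-d/u)\,k(s)+Cs^{-3/2}\le C/\min(s,n).
\]
Summing over $z$ gives the bounds on $mk(s)-H_s(m)$.

(c) By \eqref{eq:hit}, $f(s)=\frac{2d}{\pi}\int_0^\pi(\kappa\chi(\phi))^{s-1}\sin^2\phi\,d\phi$. This is positive, and it is log-convex in $s$ by the Cauchy--Schwarz inequality. So $f(s+j)/f(s)$ is nondecreasing in $s$ for each $j\ge1$. Also $f$ is nonincreasing. Every term on the right of
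\[
\frac{k(s)}{f(s)}=\frac{1-d/u}{f(s)}+\sum_{j\ge1}\frac{f(s+j)}{f(s)}
\]
is therefore nondecreasing in $s$.

(d) The term $k(s)\rho(t-s)$ is the probability that the minimum of the walk over steps $0,\dots,t$ is first attained at step $t-s$. \qed

\subsection{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

Fix a client and $1\le m\le M$; the case $m=0$ is trivial. Define
\[
Z(t)=\max\{X(t),1\}+m-1-Y(t).
\]
Then $Z(0)=m$. The process $Z$ changes by $A-B$ in a playing slot and does not change in a paused slot. It first hits $0$ at the $m$-th stall. For an unserved client, $Z$ observed in playing slots is the walk. There are at most $t$ playing slots before time $t$, so $\PP(Y^0(t)<m)\ge H_t(m)$.

Now take any policy, and let $P(t)$ be the number of playing slots before time $t$. Consider the process $H_{s-P(t)}(Z(t))$, stopped when $Z=0$ or $P=s$. It starts at $H_s(m)$. Its conditional drift is zero in paused slots and in unserved playing slots. In a served playing slot $t$, put $a=s-1-P(t)$. Since $a\ge(s-1-t)^+$, Lemma~\ref{lem:walk}(a) shows that the drift is
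\[
\Delta\,\E_B\bigl[H_a(Z(t)+1-B)-H_a(Z(t)-B)\bigr]\le\Delta\,k\bigl((s-1-t)^+\bigr).
\]

Suppose that $Y(s+w)<m$. Then either the stopped process equals $1$ at time $s+w$, or the client has had more than $w$ paused slots before its $m$-th stall. Each paused slot ends the pause with conditional probability at least $u$, and at most $M$ pauses end before that stall. The second event therefore has probability at most $\PP(\mathrm{Bin}(w,u)\le M)$. This is at most $1/n$ for a suitable $w=O(\log n)$. We conclude that
\[
\PP(Y(s+w)<m)\le H_s(m)+\frac1n+\Delta\sum_{t<s+w}k\bigl((s-1-t)^+\bigr)\,\PP(\text{the client is served in slot }t).
\]
For an unserved client the last sum vanishes, which gives the stated upper bound. In general, we sum over the clients, of which at most $K$ are served in each slot. The lemma follows because $\sum_{t<s+w}k((s-1-t)^+)\le\sum_{j=1}^sk(j)+w+1$ and $Y$ is nondecreasing. \qed

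\subsection{Proofs of Lemma~\ref{lem:flux} and Lemma~\ref{lem:labels}}\label{app:flux}

We drop the client index. Observed in playing slots, $\max\{X^0,1\}-Y^0$ is the walk started at $1$, and its running minimum is $1-Y^0$. The lengths of the pauses are independent geometric variables with parameter $u$, and they are independent of this walk.

Let $G$ be the total length of the first $y+1$ pauses. For $x\ge1$, the state at time $t$ is $(x,y)$ if and only if $G\le t$ and, after $t-G$ steps, the walk has minimum $1-y$ and position $x-y$. For the symmetric walk, reflection in the levels $-y$ and $1-y$ gives
\begin{equation}\label{eq:reflect}
\PP(\text{minimum }1-y\text{ and position }x-y\text{ after }a\text{ steps})=g_a(x+y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flux}]
Put $h=s-t_0\ge s/2$. The event in \eqref{eq:flux} says that the state at time $t_0$ is $(\ell+x,y)$ for some $x\ge1$, and that the buffer first drops by $x$ exactly $h$ slots later. Let $F(a)$ be its probability given $t_0-G=a$, so that $F(a)=0$ for $a<0$. For $a\ge0$, the relevant paths of the walk have $a+h$ steps and displacement $\ell-y-1$. By \eqref{eq:tilt}, \eqref{eq:hit} and \eqref{eq:reflect},
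\begin{equation}\label{eq:ratio}
\frac{F(a)}{f(s)}=\kappa^{a-t_0}(u/d)^{(\ell-y)/2}\sum_{x\ge1}g_a(x+\ell+y)\,\frac{g_{h-1}(x)}{g_{s-1}(1)} .
\end{equation}
By \eqref{eq:g}, the last fraction is at most $Cx$. Since $g_a$ is a subprobability supported on $[1,a+1]$, the ratio \eqref{eq:ratio} is at most $Ct_0$ for all $0\le a\le t_0$. As $\PP(G>\sqrt{t_0})\le Ce^{-\delta\sqrt{t_0}}$, it remains to consider $t_0-\sqrt{t_0}\le a\le t_0$.

For such $a$, the factor in front of the sum is $1+O(n^{-1/6})$. Replacing $g_a(x+\ell+y)$ by $g_a(x)$ changes the sum by at most
\[
C\sum_{x\ge1}x\,|g_a(x+\ell+y)-g_a(x)|\le C\ell\,t_0^{-1/2}\log^2n=O(n^{-7/60}\log^2n).
\]
Here we used \eqref{eq:g} for $x\le\sqrt a\log n$, and Hoeffding's bound $g_a(x)\le e^{-(x-1)^2/(2a)}$ for larger $x$. By the Markov property, $\sum_xg_a(x)g_{h-1}(x)=g_{a+h-1}(1)$. By \eqref{eq:g}, this equals $(1+O(t_0^{-1/2}))\,g_{s-1}(1)$. All of these errors are $O(n^{-1/10})=O(\eps^2)$, which proves \eqref{eq:flux}.

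For \eqref{eq:waiting}, let $m\ge1$ and let $Z$ be as in Appendix~\ref{app:converse}. Then $Z(t_0)\le X^0(t_0)+M$. By Lemma~\ref{lem:walk}(a),
\begin{align*}
\PP(T>s,\ Y^0(s)<m)&=\E\bigl[H_h\bigl((X^0(t_0)-\ell)^+\bigr);\ Y^0(t_0)<m\bigr]\\
&\ge\E\bigl[H_h(Z(t_0));\ Y^0(t_0)<m\bigr]-(\ell+M)\,k(h)\,\PP(Y^0(t_0)<m).
\end{align*}
The first term is the probability that $Z$ stays positive up to time $t_0$ and for $h$ further playing slots. These are at most $s$ playing slots in all, so the term is at least $H_s(m)\ge mk(s)-C/t_0$. Both $k(h)$ and $\PP(Y^0(t_0)<m)$ are at most $C/\sqrt{t_0}$, by Lemmas~\ref{lem:walk}(b) and~\ref{lem:converse}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Here the walk is symmetric, with $v=\beta(1-\beta)$. By \eqref{eq:reflect}, $\nu_t(x,y)=\E[g_{t-G}(x+y);\,G\le t]$ for $x\ge1$. We use two known results. The hitting time theorem~\cite{hofstad} gives $v\,g_{a-1}(x)=x\,p_a(x)/a$. The local limit theorem~\cite[Section~2.3]{lawler} gives
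\[
p_a(x)=(1+o(1))\,(4\pi va)^{-1/2}e^{-x^2/(4va)}
\]
as $a\to\infty$, uniformly for $|x|\le2a^{3/5}$.

The event $G>\sqrt t$ has probability $e^{-\Omega(\sqrt t)}$, which is negligible compared with $e^{-O(t^{1/5})}$. Therefore, uniformly for $1\le x\le t^{3/5}$ and $y<M'$,
\[
\nu_t(x,y)=(1+o(1))\,\frac{(x+y)\,p_t(x)}{vt}.
\]
This proves the first claim. For the second, note that $\nu_t(0,y)\le\nu_{t+1}(1,y)/u=O(t^{-3/2})$ for $y<M$. Also, $X^0(t)$ is distributed as the maximum of $t$ steps of the walk from $0$, so $\PP(X^0(t)>t^{3/5})\le e^{-t^{1/5}/2}$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:protect} and Lemma~\ref{lem:greedy}}\label{app:protect}

\begin{proof}[Proof of Lemma~\ref{lem:protect}]
\emph{The policy.} Frame $j$ consists of the $2j+1$ slots $j^2,\dots,(j+1)^2-1$. Only frames $j\ge j_0=\lfloor\sqrt{2t_0}\rfloor$ matter. They satisfy $j\ge n^{9/20}$, and so $\eps\ge j^{-1/9}$. Put $\Delta'=(1-\eps/8)\Delta$ and
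\[
W_i(t)=\sum_{\tau_i\le s<t}\xi_i(s),\qquad R_i(t)=-\min_{s\le t}W_i(s),\qquad
\Lambda_i(j)=\frac{R_i(j^2)+(j^{0.6}-\tau_i^{0.3})^+}{\Delta'} .
\]
The demand $\Lambda_i(j)$ is nondecreasing in $j$, is known at time $j^2$, and vanishes when $j^2\le\tau_i$. Let the $V_i$ be independent and uniform on $[0,1)$, and put
\[
h_i(j)=\lfloor\Lambda_i(j)+V_i\rfloor-\lfloor\Lambda_i(j-1)+V_i\rfloor .
\]

In frame $j$, client $i$ requests $\min\{h_i(j),\lfloor j^{0.6}\rfloor\}$ slots. If the requests total more than $K(2j+1)$, the frame is \emph{overloaded} and nobody is served. Otherwise all requests are granted. To do so, write them one after another into $K$ rows of length $2j+1$, and read each column as a slot~\cite{mcnaughton}. No request is longer than a row, so no client appears twice in a column.

\emph{Overload is rare.} By the strong Markov property, \eqref{eq:load} and Lemma~\ref{lem:walk}(d),
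\[
\sum_i\E[R_i(t)-R_i(t-1)]=\sum_{s<t}\sum_i\PP(\tau_i=s)\,\rho(t-s)\le(1-\eps/2)\,\Delta K .
\]
The rounding is unbiased, and $\sqrt n\,j^{-1.4}\le n^{-0.13}=o(\eps)$. Using the second part of \eqref{eq:load}, we get
\[
\sum_i\E h_i(j)\le(1-3\eps/8)K(2j-1)+CK\sqrt n\,j^{-0.4}\le(1-\eps/4)K(2j+1).
\]
The request of a client depends only on its own variables $U_i,B_i,V_i$, and not on the service it has received. The requests in a frame are thus independent, and they lie in $[0,j^{0.6}]$. By the Chernoff bound, frame $j$ is overloaded with probability at most $\exp(-\delta\eps^2Kj^{0.4})\le\exp(-\delta j^{0.1})$.

Call frame $j$ \emph{good for $i$} if it is not overloaded and $R_i((j+1)^2)-R_i((j-1)^2)\le j^{0.55}$. The walk has nonnegative drift, so Hoeffding's maximal inequality applies to the second condition. A frame therefore fails to be good with probability at most $2\exp(-\delta j^{0.1})$. In a good frame, $h_i(j)\le Cj^{0.55}\le\lfloor j^{0.6}\rfloor$, and client $i$ is served exactly $h_i(j)$ times.

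\emph{Credits stay positive.} Fix $i$ and a time $t$ in a frame $j\ge j_0$. Let $\sigma$ be the number of slots before $t$ in which $i$ is served. Let $\sigma'$ be the number of these slots in which $\mu_2<U_i\le\mu_1$. On the event $\tau_i\le t$,
\[
Q_i(t)=\ell+W_i(t)+\sigma' .
\]
By Hoeffding's lemma, $\exp(\eps\Delta(\Delta'\sigma-\sigma'))$ is a supermartingale in $t$. Hence $\sigma'\ge\Delta'\sigma-j^{0.55}$, except with probability at most $\exp(-\eps\Delta j^{0.55})\le\exp(-\delta j^{0.1})$.

Put $j_1=\max\{j_0,\lfloor j^{1/4}\rfloor\}$. Then $\Lambda_i(j_1)\le C\sqrt j$, because $\Lambda_i(j_0)=0$ and $R_i(s)\le s$. Suppose that the bound on $\sigma'$ holds and that the frames $j_1,\dots,j$ are good for $i$. Then $\sigma\ge\Lambda_i(j-1)-\Lambda_i(j_1)-1$. If $\tau_i\le t$, it follows that
\begin{align*}
Q_i(t)&\ge\ell-\bigl[R_i(t)-R_i((j-1)^2)\bigr]+(j-1)^{0.6}-\tau_i^{0.3}-C\sqrt j-j^{0.55}\\
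&\ge(\ell-t_1^{0.3})+(j-1)^{0.6}-Cj^{0.55}\ \ge\ 1,
\end{align*}
since $t_1^{0.3}\le n^{0.33}\le\ell$. Therefore $\PP(\tau_i\le t,\ Q_i(t)\le0)\le Cj\exp(-\delta j^{1/40})$. We always have $(1-Q_i(t))^+\le t$. So the deficit is at most
\[
N\sum_{j\ge j_0}Cj^4\exp(-\delta j^{1/40})\le N/n=K. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Condition on all the admission times. The variables $U_i,B_i$ from slot $\tau_i$ onwards remain independent, with their original laws. It suffices to show, for each fixed $t$, that serving the least credits minimizes the expectation of $\sum_{i:\tau_i\le t}(1-Q_i(t))^+$. This is a finite-horizon control problem, and we use backward induction.

Call a function $\Phi$ of the credit vector \emph{balanced} if it is symmetric, is nonincreasing in each coordinate, and satisfies
\begin{equation}\label{eq:transfer}
\Phi(z+e_i-e_j)\le\Phi(z)\qquad\text{whenever }z_j\ge z_i+2 .
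\end{equation}
By symmetry, the inequality then also holds when $z_j=z_i+1$. The terminal cost is balanced. Fixing the coordinates of newly admitted clients at $\ell$ preserves this property.

Let the cost-to-go $\Phi$ of the next slot be balanced. Adding or subtracting a vector of zeros and ones reduces a gap $z_j-z_i$ by at most one. Hence $\Psi(z)=\E\Phi(z-B)$ is balanced. For a served set $\mathcal K$, put $\Psi_{\mathcal K}(z)=\E\Psi(z+A)$. This function is nonincreasing, and it satisfies \eqref{eq:transfer} for the same reason. The new cost-to-go $\min_{|\mathcal K|\le K}\Psi_{\mathcal K}$ inherits both properties and is symmetric, so it is balanced.

It remains to identify the minimizer. Enlarging $\mathcal K$ does not increase $\Psi_{\mathcal K}(z)$. Suppose that $z_i\le z_j$, $j\in\mathcal K$ and $i\notin\mathcal K$. Serving $i$ in place of $j$ moves probability $\Delta$ from the outcome $(A_i,A_j)=(0,1)$ to the outcome $(1,0)$, and changes nothing else. Since $\Psi$ is balanced, this does not increase $\Psi_{\mathcal K}(z)$. So it is optimal to serve the least credits.
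\end{proof}

\subsection{Proofs of Corollary~\ref{cor:cost} and Corollary~\ref{cor:sqrt}}\label{app:cor}

For a consistent ranking, and with $q_{(MN+1)}=0$, we have
\begin{equation}\label{eq:layers}
\sum_iq_i(\min\{Y_i(t),M\})=\sum_{r=1}^{MN}\bigl(q_{(r)}-q_{(r+1)}\bigr)\,S_r(t).
\end{equation}
The weights on the right are nonnegative and sum to at most $1$.

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
We first show that a policy has little influence on the time spent at $x\le1$. Fix a client, a policy and a time $t$. Let $h$ be the expected number of slots before $t$ in which the client is served. For $y\le M$, let $O_t(x,y)$ be the expected number of slots before $t$ in which its capped state is $(x,y)$, and put $O_t(x)=\sum_yO_t(x,y)$. Let $O_t^0$ denote the same quantities for the unserved path. We claim that
\begin{equation}\label{eq:visits}
|O_t(x,y)-O_t^0(x,y)|\le Ch\qquad\text{for }x\in\{0,1\}.
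\end{equation}

Let $y<M$. The two paths agree until the first served slot, which occurs before $t$ with probability at most $h$. At each unserved visit to $(x,y)$, a path leaves this state forever with probability at least $d$. So from the first served slot onwards, either path makes at most $1/d$ such visits in conditional expectation. The served visits contribute at most $h$. This proves \eqref{eq:visits} for $y<M$.

For $y=M$, it now suffices to compare the totals. Since $X\ge X^0$, we have $O_t(0)\le O_t^0(0)$ and
\[
(u-d)t+d\,O_t^0(0)=\E X^0(t)\le\E X(t)\le(u-d)t+\Delta h+d\,O_t(0).
\]
Hence $|O_t(0)-O_t^0(0)|\le Ch$. Counting the transitions between $0$ and $1$ gives
\[
|\PP(X(t)\ge1)-u\,O_t(0)+d\,O_t(1)|\le h,\qquad \PP(X^0(t)\ge1)=u\,O_t^0(0)-d\,O_t^0(1).
\]
The two probabilities differ by at most $h$. Hence $|O_t(1)-O_t^0(1)|\le Ch$, and \eqref{eq:visits} follows.

Replacing $c_i$ by $\bar c_i(x,y)$ changes $J_\gamma^\pi$ by at most $K$. Write $\bar c_i(x,y)=\bar c_i(M)-q_i(y)+\zeta_i(x,y)$, where $\zeta_i$ is bounded and vanishes for $x\ge2$. Let $a_t$ be the difference between the values of $\E\sum_i\zeta_i(s_i(t))$ under $\pi$ and without service. By \eqref{eq:visits}, $|\sum_{s\le t}a_s|\le CK(t+1)$. Therefore
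\[
\Bigl|(1-\gamma)\sum_t\gamma^ta_t\Bigr|=(1-\gamma)^2\Bigl|\sum_t\gamma^t\sum_{s\le t}a_s\Bigr|\le CK .
\]
By \eqref{eq:layers}, there is thus a number $J_0$, independent of $\pi$, such that
\[
J_\gamma^\pi=J_0-(1-\gamma)\sum_t\gamma^t\sum_r\bigl(q_{(r)}-q_{(r+1)}\bigr)\,\E^\pi S_r(t)+O(K).
\]
Applying Theorem~\ref{thm:main} to each term completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Here $v=\beta(1-\beta)$. By reflection and the local limit theorem~\cite[Section~2.3]{lawler},
\[
k(s)=p_s(0)+p_s(1)=(\pi vs)^{-1/2}+O(s^{-3/2}).
\]
So $\sum_{j=1}^sk(j)=2\sqrt{s/(\pi v)}+O(1)$. Moreover, for some constant $C_1$, we have $k(s)\ge(\pi v(s+C_1))^{-1/2}$ for all $s\ge0$, and $k(s)\le(\pi v(s-C_1))^{-1/2}$ for $s>C_1$. It follows that
\[
\Gamma_r(\infty)=\frac1{\sqrt{\pi v}}\,\min_{z>0}\Bigl(\frac r{\sqrt z}+2\Delta K\sqrt z\Bigr)+O(K)=\sqrt{\frac{8\Delta Kr}{\pi v}}+O(K).
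\]
Indeed, for the lower bound we take $z=s+C_1$, and for the upper bound we take $s=\lceil r/(2\Delta K)+C_1\rceil$. The first claim now follows from Theorem~\ref{thm:main}. The second follows from \eqref{eq:layers} and summation by parts.
\end{proof}

\end{document}
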